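# A bicriteria approximation algorithm for spanning and Steiner trees with nondecreasing degree costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Minimum Branch Vertices Problem (MBVP) seeks a spanning tree with as few vertices of degree at least three as possible. It has no finite approximation ratio unless P = NP. We show that one extra unit of degree removes this obstacle, and that it does so for every objective of the form $\sum_v\varphi_v(d_T(v))$ with nonnegative nondecreasing functions $\varphi_v$, $\varphi_v(0)=0$. Given an undirected graph and a set $R$ of terminals, our deterministic polynomial algorithm finds a tree $T$ connecting $R$ for which $\sum_v\varphi_v(d_T(v)-1)$ is at most $O(\log|R|)$ times the optimum. Unless P = NP, the extra unit cannot be removed and the order of the ratio cannot be improved. For the MBVP on graphs of maximum degree $\Delta$, we find a spanning tree whose number of vertices of degree at least four is at most $\ln\Delta+3$ times the minimum number of branch vertices. For degree-constrained Steiner trees with vertex and edge costs, we obtain a logarithmic cost ratio while exceeding each degree bound by at most one.

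*Keywords:* Spanning tree; Steiner tree; Branch vertices; Degree-dependent costs; Approximation algorithm

## 1. Introduction

Let $G=(V,E)$ be a connected undirected graph with $n$ vertices. A vertex of degree at least three in a spanning tree is a *branch vertex*, and the Minimum Branch Vertices Problem (MBVP) consists in minimizing their number. The problem comes from optical networks, where every branch vertex needs a switch. More generally, the price of a switch may depend on its site and on its number of ports, and the signal may have to reach only a set $R\subseteq V$ of terminals. One then looks for a tree $T$ containing $R$ that minimizes $\sum_v\varphi_v(d_T(v))$, where $d_T(v)$ is the degree of $v$ in $T$ and each $\varphi_v$ is nondecreasing. We call this the Minimum Degree Cost Problem (MDCP). No convexity or concavity is assumed, and infinite values may be used to impose degree bounds.

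Gargano et al. [7] introduced the MBVP. Its optimum is zero exactly when $G$ has a Hamiltonian path, so no finite ratio is attainable unless P = NP. Carrabs et al. [3] and Marín [12] study integer programming formulations, and Cerulli et al. [4] also consider the degree sum of the branch vertices. Silvestri et al. [16], whose paper is our starting point, derive facets and valid inequalities and solve the benchmark instances by branch-and-cut. Regarding worst-case guarantees, Salamon [15] gives a logarithmic bound for graphs of linear minimum degree, and Chimani and Spoerhase [5] give a $6/11$-approximation for maximizing the number of non-branch vertices.

Other cases of the MDCP are classical. Fürer and Raghavachari [6] find spanning and Steiner trees whose maximum degree is within one of the optimum, in the absence of costs. With edge costs and degree bounds, Singh and Lau [17] obtain optimal cost and an additive degree error of one for spanning trees, improving on the error of two of Goemans [8]. For Steiner trees, Lau and Singh [11] obtain twice the optimal cost and an error of three. Klein and Ravi [10] give an $O(\log|R|)$-approximation for vertex costs without degree bounds. With both vertex costs and degree bounds, Ravi et al. [13] obtain the same cost ratio, but multiply the degree bounds by $O(\log|R|)$. Formulations for degree-dependent costs are studied by Gouveia and Moura [9].

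We prove that an additive error of one suffices for the whole class. Write $H(q)=1+1/2+\dots+1/q$.

**Theorem 1.** *Let $|R|\ge2$, let each $\varphi_v$ be nondecreasing with $\varphi_v(i)=0$ for $i\le0$, and assume that the optimal value $z^*$ of the MDCP is finite. A deterministic polynomial algorithm finds a tree $T$ containing $R$, all of whose leaves are terminals, such that*
$$\sum_{v\in V}\varphi_v(d_T(v)-1)\le 30\,H(|R|-1)\,z^*. \tag{1}$$

Several ingredients come from earlier work. The merging procedure of Section 2 and its degree reduction property are due to Fürer and Raghavachari [6]. For spanning trees without costs, Bhattacharya et al. [2] apply this procedure to a forest, limit the size of the merged regions and join components by augmenting chains. Bhattacharya et al. [1] encode such chains as a flow and extract a subfamily of chains that do not interfere. The greedy choice of a spider of minimum ratio is due to Klein and Ravi [10]. The main new steps are Propositions 1 and 2. The first shows that cheap disjoint chains with a common origin can all be applied at once. The second shows that, for arbitrary nondecreasing costs, either such a family or a single cheap augmentation makes enough progress.

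Section 2 states the problem and gives some properties of forests. Section 3 describes improvements as paths in a directed graph, and Section 4 compares their cost with the optimum. The algorithm is given in Section 5. Consequences for the MBVP and for degree-constrained trees, together with lower bounds, follow in Section 6. Section 7 concludes.

## 2. Formulation and properties

Let $d(v)$ be the degree of $v$ in $G$. For a subgraph $F$, let $d_F(v)$ be its degree in $F$, with $d_F(v)=0$ if $v\notin V(F)$. Each $\varphi_v$ is given by its values at $1,\dots,d(v)$, which are nonnegative rationals or $\infty$, and is constant from $d(v)$ on. The left-hand side of (1) is denoted by
$$\Phi(F)=\sum_{v\in V}\varphi_v(d_F(v)-1).$$

A *partial solution* is a forest $F\subseteq G$ that contains $R$ and in which every vertex of degree at most one is a terminal. Any forest containing $R$ becomes a partial solution if we repeatedly delete non-terminals of degree at most one. This pruning increases neither $\Phi$ nor the number of trees, and we apply it after every modification.

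Until Section 5, we fix a partial solution $F$ with $k\ge2$ trees, each rooted at an arbitrary vertex. The vertices outside $F$ are *external*. Define
$$\bar d(v)=\max\{d_F(v),1\},\qquad w_v=\varphi_v(\bar d(v)),\qquad w(Z)=\sum_{v\in Z}w_v .$$
For $Z\subseteq V$, let $\beta_Z(v)=\bar d(v)+1$ if $v\in Z$, and $\beta_Z(v)=d_F(v)$ otherwise. If a forest $F'$ satisfies $d_{F'}\le\beta_Z$, then
$$\Phi(F')\le\Phi(F)+w(Z). \tag{2}$$

### 2.1. Forest properties

**Definition 1.** A set $S\subseteq V$ is *closed* if, whenever two vertices of the same tree of $F$ lie in one component of $G[S]$, the path of $F$ between them lies in $S$. The set $V$ is closed, and so is any intersection of closed sets. Hence each $Z\subseteq V$ has a smallest closed superset $\Gamma(Z)$. The vertex sets of the components of $G[\Gamma(Z)]$ are the *blocks* of $Z$. The set $Z$ is *augmenting* if one of its blocks meets two trees of $F$.

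Every block of $Z$ meets $Z$, since otherwise it could be removed from $\Gamma(Z)$. If $Z\subseteq Z'$, every block of $Z$ lies in a block of $Z'$.

The following *merging procedure* maintains disjoint sets called *clusters*, starting from the singletons of $Z$. A step takes an edge $(a_1,a_2)$ of $G$ with $a_1\in C_1$ and $a_2\in C_2$, where $C_1\neq C_2$ are clusters.

- If at most one of $C_1,C_2$ meets $F$, they are replaced by their union.
- If both meet the same tree, let $P$ be the shortest path of $F$ between them. All clusters meeting $P$ are replaced by a single one, consisting of their vertices and those of $P$.

The replaced clusters are the *constituents* of the new one. By induction, every cluster $C$ is connected in $G$, lies in one block of $C\cap Z$, and has all its external vertices in $Z$. Moreover, $C\cap V(F)$ is empty or induces a subtree $F[C]$ of $F$.

When no step is possible, there are two cases. If two adjacent clusters meet different trees, then $Z$ is augmenting. Otherwise no two clusters are adjacent and their union is closed. They are then the blocks of $Z$, and $Z$ is not augmenting.

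**Lemma 1.** *Let $C$ be a cluster obtained from $Z$ that meets $F$, and let $a\in C$. In polynomial time, $F[C]$ can be replaced by a tree of $G[C]$ containing $a$ and $C\cap V(F)$, so that the resulting forest $F'$ satisfies $d_{F'}\le\beta_Z$ and $d_{F'}(a)<\beta_Z(a)$.*

**Proof.** If $C=\{a\}$, then $a\in Z$ and no change is needed. Otherwise we use induction and consider the step that created $C$.

i. If $a$ lies in a constituent that meets $F$, apply the result to that constituent.

ii. Suppose that $a$ lies in a constituent that misses $F$, say $C_2$. Apply the result to $C_1$ and $a_1$. Then add $(a_1,a_2)$ and a path of $G[C_2]$ from $a_2$ to $a$. The vertices of this path have $\beta_Z=2$, and $a$ receives degree one.

iii. Otherwise $a$ is an inner vertex of $P$ and lies in no constituent. Apply the result to $C_1,a_1$ and to $C_2,a_2$. The two replacements are independent because the clusters are disjoint. Adding $(a_1,a_2)$ creates one cycle, which contains $P$. Delete an edge of $P$ incident to $a$. □

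**Corollary 1.** *Given an augmenting set $Z$, one can find in polynomial time a partial solution $F'$ with at most $k-1$ trees and $\Phi(F')\le\Phi(F)+w(Z)$.*

**Proof.** The procedure ends with an edge between two clusters meeting different trees. Apply Lemma 1 at both ends, add the edge, and use (2). □

### 2.2. Augmenting sets of minimum weight

Let $\mu$ be the minimum weight of an augmenting set. A *link* between distinct vertices $u$ and $p$ is a path of $G$ between them whose inner vertices are external. Let $\ell(u,p)$ be the minimum weight of the inner vertices of such a link, or $\infty$ if there is none. It is found by a shortest path computation, and we fix one minimizing link for each pair.

**Lemma 2.** *In polynomial time one can compute $\mu$, an augmenting set of weight $\mu$ if $\mu<\infty$, and values $\lambda(p)$, $p\in V(F)$, with the following properties.*

(a) *If $\lambda(p)<\infty$, we also obtain a set $Z_p$ such that $w(Z_p)\le\lambda(p)$ and $Z_p\cup\{p\}$ lies in one block of $Z_p$.*

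(b) *Let $Z$ be any set, let $C$ be a cluster obtained from $Z$ that meets $F$, and let $a\in C$. Then $G[C]$ contains a path $Q$ from $a$ to some $p\in V(F)$, with all vertices other than $p$ external, such that*
$$\lambda(p)+w(V(Q)\setminus\{p\})\le w(C\cap Z).$$

**Proof.** Set $\lambda_1(v)=w_v$ for $v\in V(F)$, with associated set $\{v\}$. Let $\lambda_{i+1}(v)$ be the minimum of $\lambda_i(v)$ and of the values
$$\lambda_i(p)+\ell(p,q)+\lambda_i(q), \tag{3}$$
where $p\ne q$ are the ends of a path of $F$ through $v$. The set associated with (3) consists of the sets of $p$ and $q$ and of the inner vertices of the link. It lies in a single one of its own blocks. This block contains $p$ and $q$, and hence $v$. Thus $\lambda=\lambda_n$ satisfies (a). Each finite value is a sum of at most $2^n$ weights and so has polynomial size.

We prove (b) with $\lambda_{|C|}$ in place of $\lambda$, by the induction of Lemma 1. Singletons and case i are immediate. In case ii, extend the path obtained for $a_1$ through $C_2$ to $a$, which adds at most $w(C_2)=w(C_2\cap Z)$. In case iii, the paths obtained for $a_1$ and $a_2$ form with $(a_1,a_2)$ a link between vertices $p_1\in C_1$ and $p_2\in C_2$ of $F$. The path of $F$ between them contains $a$. Hence (3) gives $\lambda_{|C|}(a)\le w(C_1\cap Z)+w(C_2\cap Z)$, and the trivial path at $a$ suffices.

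Finally, minimize $\lambda(p)+\ell(p,q)+\lambda(q)$ over $p,q$ in different trees. If the minimum is finite, the associated set is augmenting and weighs no more than it. Conversely, any augmenting set $Z$ yields an edge between two clusters meeting different trees. Applying (b) to its ends shows that the minimum is at most $w(Z)$. It therefore equals $\mu$. □

## 3. Directed reformulation

Corollary 1 removes one tree at a time, whereas an expensive vertex may be worth using only if it joins many trees. To describe such moves we use a directed graph $D$ on $V\cup\{t\}$, with two kinds of arcs.

- A *tree arc* goes from each vertex of $F$ to its parent, or to $t$ if the vertex is a root. It has capacity one and cost zero.
- A *jump* goes from $u\in V$ to $p\in V(F)\setminus\{u\}$ whenever its cost $\ell(u,p)+\lambda(p)$ is finite. Its capacity is infinite.

A *leg* is a simple directed path ending at $t$. Legs are *disjoint* if they share no tree arc. For a leg $L$, let $Z(L)$ be the union, over its jumps $(u,p)$, of $Z_p$ and of the inner vertices of the link between $u$ and $p$. The weight of $Z(L)$ is at most the cost of $L$. By Lemma 2(a), every block of $Z(L)$ contains the head of a jump of $L$, and every such head lies in a block.

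**Lemma 3.** *Let $Z$ be a set that is not augmenting, let $C$ be one of its blocks, and let $L$ be a leg that meets $C$ and satisfies $Z(L)\subseteq Z$. Then $C$ meets $F$, and $L$ leaves $C$ exactly once, by the tree arc out of the highest vertex of $F[C]$. In particular, $C$ cannot meet two disjoint legs $L,L'$ with $Z(L)\cup Z(L')\subseteq Z$.*

**Proof.** The leg must leave $C$, since $t\notin C$. If $(u,p)$ is a jump of $L$ with $u\in C$, its whole link lies in $\Gamma(Z)$, and so $p\in C$. Hence $L$ can leave $C$ only by a tree arc. As $F[C]$ is a subtree, only one tree arc leaves $C$. □

**Definition 2.** A *spider* consists of a center $v\in V$ and $j\ge2$ pairwise disjoint legs starting at $v$. Its *cost* is $\varphi_v(\bar d(v)+j-2)$ plus the costs of its legs. Its *ratio* is its cost divided by $j-1$.

Let $\rho$ be the minimum ratio of a spider, or $\infty$ if there is none. It is computed by solving a minimum cost flow problem in $D$ for each $v\in V$ and each $j\le k$.

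**Proposition 1.** *Given a spider with $j$ legs, each of cost less than $\mu/2$, one can find in polynomial time a partial solution $F'$ with at most $k-j+1$ trees such that $\Phi(F')$ is at most $\Phi(F)$ plus the cost of the spider.*

**Proof.** Let $v$ be the center. As long as some leg visits a root $r$ whose arc $(r,t)$ is used by no leg, we end that leg with $(r,t)$. This shortens it and does not increase its cost. We may thus assume that $(r,t)$ is used for every visited root $r$.

Let $L_1,\dots,L_j$ be the legs, $Z_i=Z(L_i)$ and $Z=\bigcup_iZ_i$. For $i\ne i'$, the set $Z_i\cup Z_{i'}$ weighs less than $\mu$ and is not augmenting. If a block of $Z_i$ met or were adjacent to a block of $Z_{i'}$, then one block of $Z_i\cup Z_{i'}$ would meet both legs, contrary to Lemma 3. Hence $\bigcup_i\Gamma(Z_i)$ is closed, and the blocks of $Z$ are exactly the blocks of the sets $Z_i$. It follows that $Z$ is not augmenting and that its blocks are clusters meeting $F$. By Lemma 3, $v$ lies in no block.

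Contract each block to a node. The forest $F$ remains a rooted forest with $k$ roots, and by Lemma 3 the legs remain simple paths. Every remaining jump goes from a vertex outside the blocks to a block. Let $N$ be the set of nodes other than $t$ on the legs. In the union of the legs, choose an arborescence $\mathcal A$ rooted at $v$ and spanning $N$. Give each node of $N\setminus\{v\}$ its predecessor in $\mathcal A$ as its new parent, make $v$ a root, and let the nodes of the forest outside $N$ keep their parents.

Following parents now leads either to $v$ or to an old root outside $N$. The legs reach $t$ from $j$ distinct old roots, all in $N$. We have therefore obtained a forest with at most $k-j+1$ trees.

We now expand the blocks. Each tree arc of $\mathcal A$ corresponds to an edge of $F$. For a jump $(u,p)$ of $\mathcal A$ into a block $C$, let $a\in C$ be the vertex following $u$ on its link. Apply Lemma 1 to $C$ and $a$, and represent the jump by the edge $(u,a)$. In every other block keep $F[C]$. This gives a forest $F'$ containing $V(F)$. Since at most one jump of $\mathcal A$ enters each block, the vertices of the blocks satisfy $d_{F'}\le\beta_Z$.

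Let $u\neq v$ be a vertex of $F$ outside the blocks, with $c$ children in $F$. If $u\notin N$, it gains no edge. Otherwise, suppose that $m$ legs visit $u$. They enter by tree arcs from $m$ distinct children, whose nodes are in $N$. Thus $u$ has in $F'$ one parent, at most $c-m$ children outside $N$, and at most $m$ children in $\mathcal A$. The last bound is $m-1$ if $u$ is a root of $F$, because one leg then uses $(u,t)$. In both cases $d_{F'}(u)\le d_F(u)$.

Similarly, $d_{F'}(v)\le d_F(v)+j-1$ if $v\in V(F)$, and $d_{F'}(v)\le j$ if $v$ is external. So $d_{F'}(v)\le\bar d(v)+j-1$, and
$$\Phi(F')\le\Phi(F)+w(Z)+\varphi_v(\bar d(v)+j-2).$$
Since $w(Z)$ is at most the total cost of the legs, the result follows. □

## 4. Analysis of the augmenting sets and spiders

We now show that $\mu$ or $\rho$ is $O(z^*/k)$. The constructions of this section serve only for the analysis.

Let $T^*$ be an optimal tree and write $d^*=d_{T^*}$. Root $T^*$ at a terminal $r^*$ with $d_F(r^*)\le1$. Let
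$$B=\{v\in V: d^*(v)\ge\bar d(v)\}.$$
This set contains the external vertices of $T^*$ and the vertices of $F$ of degree at most one, including $r^*$. For $v\in B$ we have $w_v\le\varphi_v(d^*(v))$.

Fix $\tau\ge0$ with $\mu>2\tau$, and let $Z=\{v\in B:w_v\le\tau\}$. A cluster $C$ obtained from $Z$ is *light* if $w(C\cap Z)\le\tau$, and *heavy* otherwise. Run the merging procedure for as long as possible, allowing only steps in which all constituents are light. Let $h$ be the final number of heavy clusters, and let $X$ be the set of vertices of $B$ that lie in no cluster. Then
$$w(Z)+\sum_{v\in X}\varphi_v(d^*(v))\le z^*, \tag{4}$$
and each heavy cluster and each vertex of $X$ contributes more than $\tau$ to the left-hand side.

A *demand* is a final light cluster that contains a terminal but not $r^*$. For a demand $A$, choose a vertex of $A\cap V(T^*)$ nearest to $r^*$ in $T^*$, and let $\pi(A)\notin A$ be its parent in $T^*$. The demand is *attached* if $\pi(A)$ lies in a cluster. Otherwise $\pi(A)\in V(F)\cup X$, since the external vertices of $T^*$ belong to $B$.

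**Lemma 4.** *Each attached demand can be assigned to a heavy cluster so that any two demands assigned to the same cluster lie in one block of some set of weight at most $8\tau$.*

**Proof.** A heavy cluster $K$ is created by a single step from light constituents. Let $C_1,C_2$ be the adjacent clusters of this step, fix $x_K\in C_1$, and put $Y_K=(C_1\cup C_2)\cap Z$, so that $w(Y_K)\le2\tau$. One block of $Y_K$ contains $C_1$, $C_2$ and the path $P$ of the step, if there is one. Every other constituent is light and meets $P$. Hence any given vertex of $K$ can be brought into the block of $x_K$ by adding to $Y_K$ a set of weight at most $\tau$.

Let $A$ be an attached demand. If $\pi(A)$ lies in a heavy cluster $K$, assign $A$ to $K$. Otherwise $\pi(A)$ lies in a light cluster $A'$ adjacent to $A$. This cluster meets $F$, or it would have been merged with $A$. It meets the same tree as $A$ because $\mu>2\tau$. As the two clusters were not merged, the path of $F$ between them meets a heavy cluster $K$, and we assign $A$ to $K$. This path and $A$ lie in one block of $(A\cup A')\cap Z$.

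In both cases, adding to $Y_K$ a set of weight at most $3\tau$ brings $A$ into the block of $x_K$. For two demands the total weight is at most $8\tau$. □

**Lemma 5.** *There are at least $k-1-h$ pairwise disjoint legs of total cost at most $w(Z)$, each starting in an attached demand or at a vertex of $X$, such that at most $d^*(v)-\bar d(v)+2$ of them start at any $v\in X$.*

**Proof.** We build a network whose nodes are a source $s$, the sink $t$, the clusters meeting $F$, and the vertices of $V(F)\cup X$ that lie in no cluster. Its arcs are:

- the tree arcs that remain after contracting the clusters, with capacity one;
- an arc $(\pi(A),A)$ of infinite capacity for each demand $A$ that is not attached;
- an arc $(s,A)$ of capacity one for each attached demand $A$;
- an arc $(s,v)$ of capacity $d^*(v)-\bar d(v)+2$ for each $v\in X$.

Let $\sigma(x)$ be the capacity of $(s,x)$, or zero if this arc is absent. For a node $x$ of the contracted forest, let $e(x)$ be its number of children minus one. For an external $x\in X$, let $e(x)=0$.

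Consider a cut of finite capacity with sink side $U\cup\{t\}$, where $t\notin U$. Exactly $k$ tree arcs enter $t$, and one tree arc leaves each node of the forest. The capacity of the cut is therefore at least
$$k+\sum_{x\in U}\big(e(x)+\sigma(x)\big). \tag{5}$$

If a node $u$ is a vertex outside the clusters, then $e(u)+\sigma(u)$ is at least the number of children of $u$ in $T^*$. Indeed, for $u\in X$ we have $e(u)\ge\bar d(u)-2$, so $e(u)+\sigma(u)\ge d^*(u)$. Otherwise $u\in V(F)\setminus B$. Then $u\ne r^*$, $d_F(u)\ge2$ and $d^*(u)\le d_F(u)-1$, so $u$ has at most $d_F(u)-2\le e(u)$ children in $T^*$.

The term of a cluster in (5) is at least $-1$. It is negative only if the cluster has no child and is not an attached demand. A cluster with no child contains a vertex of $F$ with no child, which is a terminal. Hence a cluster with a negative term is heavy, or contains $r^*$, or is a demand $A$ that is not attached. In the last case $\pi(A)\in U$, because the cut is finite. Distinct demands correspond to distinct children in $T^*$, so the terms of these demands are offset by those of the vertices $\pi(A)$. Thus (5) is at least $k-1-h$.

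By the max-flow min-cut theorem, there is an integral flow of at least this value. Decompose it into simple paths, discarding cycles. Each cluster lies on at most one path, since its only outgoing arc has capacity one.

We turn each path into a leg by deleting $s$ and expanding the clusters. For an arc $(\pi(A),A)$, apply Lemma 2(b) to a neighbor of $\pi(A)$ in $A$. This gives a jump from $\pi(A)$ to a vertex of $F[A]$, of cost at most $w(A\cap Z)$. Inside a cluster $C$, follow the tree arcs up to the highest vertex of $F[C]$. A path that starts in $C$ starts at that vertex. The legs are disjoint and their total cost is at most $w(Z)$. □

**Proposition 2.** $\min\{\mu,4\rho\}\le30z^*/(k-1)$.

**Proof.** Let $\tau=3z^*/(k-1)$. We must show that $\min\{\mu,4\rho\}\le10\tau$, and so we may assume $\mu>2\tau$. By (4), $h+|X|\le(k-1)/3$. This also holds if $z^*=0$, since then $h=|X|=0$.

Divide the legs of Lemma 5 into groups. The group of $v\in X$ consists of the legs starting at $v$. The group of a heavy cluster consists of the legs starting in the demands assigned to it. If the nonempty groups have sizes $j_1,j_2,\dots$, then
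$$\sum_i(j_i-1)\ge k-1-h-(h+|X|)\ge\frac{k-1}{3}.$$
Charge each group the cost of its legs, and charge the group of $v\in X$ an additional $\varphi_v(d^*(v))$. By (4), the charges sum to at most $z^*$. Hence some group of size $j\ge2$ has charge at most $(j-1)\tau$.

If this is the group of $v\in X$, then $\bar d(v)+j-2\le d^*(v)$. The group is then a spider whose cost is at most its charge, and $\rho\le\tau$.

Otherwise, let $L,L'$ be its two cheapest legs, which together cost at most $2\tau$. Add $Z(L)\cup Z(L')$ to the set given by Lemma 4 for their starting demands. The resulting set weighs at most $10\tau$ and has a block meeting both legs. By Lemma 3 it is augmenting, so $\mu\le10\tau$. □

## 5. Approximation algorithm

Algorithm 1 starts from the isolated terminals. At each iteration it applies either an augmenting set or the cheap legs of a spider.

**Algorithm 1:** Greedy augmentation algorithm.

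Input: a graph $G$, terminals $R$, and functions $\varphi_v$ with $z^*<\infty$.
Output: a tree containing $R$.

```
1  F ← (R, ∅)
2  while F has more than one tree do
3      compute w, μ, the directed graph D and ρ for the current F
4      if μ ≤ 4ρ then
5          update F by Corollary 1, with an augmenting set of weight μ
6      else
7          take a spider of ratio ρ and delete its legs of cost ≥ μ/2
8          update F by Proposition 1
9  return F
```

**Proof of Theorem 1.** Consider an iteration that starts with $k$ trees. By Proposition 2, $\min\{\mu,4\rho\}$ is finite. Line 5 removes at least one tree and increases $\Phi$ by at most $\mu$.

In line 7, let the spider have $j$ legs. Its cost is $\rho(j-1)$ and each deleted leg costs more than $2\rho$, so fewer than $(j-1)/2$ legs are deleted. The number $j'$ of remaining legs satisfies $j'-1>(j-1)/2>0$. They form a spider of cost at most $\rho(j-1)\le2\rho(j'-1)$, and line 8 removes at least $j'-1$ trees.

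In both cases $\Phi$ increases by at most $\min\{\mu,4\rho\}$ per tree removed. If $k'<k$ trees remain, Proposition 2 bounds the increase by
$$(k-k')\frac{30z^*}{k-1}\le30z^*\sum_{i=k'}^{k-1}\frac1i .$$
Initially $\Phi=0$ and $k=|R|$, so summing over the iterations gives (1). There are fewer than $|R|$ iterations, each taking polynomial time. The output is a partial solution, so its leaves are terminals. □

## 6. Results for branch vertices and degree-constrained trees

Theorem 1 covers the MBVP with arbitrary nonnegative switch costs and any set of terminals, as well as the degree sum objective of [4]. For the original MBVP, a variant of the algorithm gives a sharper ratio.

**Theorem 2.** *Let $G$ be connected with maximum degree $\Delta\ge3$, and let $z^*$ be the minimum number of branch vertices of a spanning tree. One can find in polynomial time a spanning tree with at most $(H(\Delta-2)+2)z^*\le(\ln\Delta+3)z^*$ vertices of degree at least four.*

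**Proof.** Take $R=V$ and, for $i\le d(v)$, let $\varphi_v(i)$ be 1 if $i\ge3$ and 0 otherwise. Then $\Phi$ counts the vertices of degree at least four. Starting from the isolated vertices, repeatedly apply the first of the following steps that is available.

i. If $\mu=0$, use Corollary 1. This does not increase $\Phi$.

ii. If some spider has only legs of cost zero, apply Proposition 1 to one with the most legs. Such a spider is found by maximum flow computations, and $\Phi$ increases by at most one.

iii. Add any edge between two trees. This increases $\Phi$ by at most two.

Suppose that $\mu>0$, put $q=k-1$, and apply Lemma 5 with $\tau=0$. Here $w(Z)=0$, $h=0$ and $|X|\le z^*$. Each $v\in X$ has $\bar d(v)\ge3$ and so starts at most $\Delta-1$ legs. It follows that $1\le q\le(\Delta-1)z^*$, and that some vertex starts at least $a=\lceil q/z^*\rceil$ disjoint legs of cost zero.

If $q>z^*$, step ii therefore applies and decreases $q$ by at least $a-1$. Divide its unit cost equally among the integers $i=q-a+2,\dots,q$. These exceed $z^*$ because $q\ge(a-1)z^*+1$. Each receives at most $1/(\lceil i/z^*\rceil-1)$, and no integer is charged twice. Summing over $z^*<i\le(\Delta-1)z^*$ gives $z^*H(\Delta-2)$. At most $z^*$ steps start with $q\le z^*$, and each costs at most two. □

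Edge costs are also covered by Theorem 1.

**Corollary 2.** *Let the vertices and edges of $G$ have nonnegative costs, let $|R|\ge2$, and let $b_v\ge1$, $v\in V$, be integers. If some tree of cost $c^*$ contains $R$ and satisfies the degree bounds $b_v$, then one can find in polynomial time a tree $T$ containing $R$, of cost at most $30H(|R|-1)c^*$, with $d_T(v)\le b_v+1$ for all $v$.*

**Proof.** Subdivide each edge by a non-terminal vertex that carries its cost and has degree bound two. Every tree pays for the terminals, so their costs may be set to zero. Let $\varphi_v(i)$ be the cost of $v$ for $1\le i\le b_v$, and $\infty$ for $b_v<i\le d(v)$. The tree $T$ of Theorem 1 has finite $\Phi(T)$, so $d_T(v)\le b_v+1$. Its non-terminals have degree at least two. Hence it corresponds to a tree of $G$ of cost $\Phi(T)$. □

### 6.1. Hardness of approximation

Theorems 1 and 2 cannot hold without the extra unit of degree, for any finite ratio, unless P = NP: the algorithm would decide whether $G$ has a Hamiltonian path. The logarithm is also needed, even if any fixed number of extra units is allowed. We use a set cover reduction, as Salamon [15] does for the MBVP.

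**Proposition 3.** *There is a constant $c>0$ such that the following holds for every fixed $b\ge3$. Unless P = NP, no polynomial algorithm finds in every connected graph a spanning tree with at most $c\,z^*\ln n$ vertices of degree greater than $b$, where $z^*$ is the MBVP optimum.*

**Proof.** For some $c_0>0$, it is NP-hard to approximate set cover with $p$ elements and $q$ sets within a factor $c_0\ln(p+q)$ [14]. Take a path with one vertex for each set. Add $bq+1$ copies of each element, each adjacent to the sets containing that element. Attaching all copies to the sets of a minimum cover shows that $z^*$ is at most the size of this cover.

In any spanning tree, the set vertices of degree at most $b$ have at most $bq$ neighbors in total. Hence the set vertices of degree greater than $b$ form a cover. For $p+q\ge b+2$ we have $n\le(b+2)(p+q)^2\le(p+q)^3$, and so $c=c_0/3$ suffices. □

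### 6.2. LP lower bounds

Our analysis compares the algorithm with an optimal tree. In Theorem 2, $z^*$ cannot be replaced by the LP bound obtained by minimizing $\sum_vy_v$ over $y\ge0$ and $x$ in the spanning tree polytope, subject to the inequalities of [16]
$$\sum_{e\in S}x_e-2\le(|S|-2)y_v\qquad v\in V,\ S\subseteq\delta(v),\ |S|\ge3, \tag{6}$$
where $\delta(v)$ is the set of edges incident to $v$.

To see this, join both ends of an edge $(u_1,u_2)$ to all vertices of six disjoint cycles of length $q$. Every spanning tree has at least seven edges incident to $\{u_1,u_2\}$, and thus a vertex of degree at least four. Let $x$ be the average of the trees formed by $(u_1,u_2)$, a Hamiltonian path of each cycle, and one edge from each cycle to $\{u_1,u_2\}$. Then (6) holds with $y_{u_1}=y_{u_2}=1/(2q)$ and $y_v=0$ elsewhere. The LP value is at most $1/q$, while $\Delta=6q+1$.

## 7. Conclusions

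We have shown that one extra unit of degree makes spanning and Steiner tree problems with arbitrary nonnegative nondecreasing degree costs approximable within a logarithmic factor. Unless P = NP, both the extra unit and the logarithm are needed, already for the MBVP. The result contains the degree guarantee of Fürer and Raghavachari and, up to a constant, the cost guarantee of Klein and Ravi. It also reduces the degree violation of Ravi et al. from a logarithmic factor to an additive one.

We have not optimized the constant 30 or tested the algorithm computationally. Our analysis leaves open whether a constant cost ratio with an additive degree error of one is possible for Steiner trees with edge costs only.
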